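# The Number of Non-Crossing Agents Needed to Match Optimal Persistent Monitoring on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many agents are needed to match the optimal mean uncertainty of a one-dimensional monitoring team if they may share a position but may not pass one another. For a team of $N$ agents with a common speed and $d$ distinct sensing ranges, we show that $\min\{d,\lfloor\log_2N\rfloor+1\}$ copies of the team suffice. In the worst case, $(1-o(1))d$ copies are necessary as $d\to\infty$, and $(1-o(1))\ln N$ as $N\to\infty$. If speeds may differ as well, the worst-case number of non-crossing agents, each a copy of a team member, is exactly $2^N-1$. Below these lower bounds the cost ratio is unbounded over instances, even if the order is chosen for the instance and the speeds and sensing rate are multiplied by any constant. The hard instances have equal, constant uncertainty growth rates, but use many sampling points and widely separated ranges (and speeds, when these differ).

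## 1. Introduction

In persistent monitoring, mobile sensors keep returning to points whose uncertainty grows while they are unobserved [1], [2]. Cassandras, Lin and Ding [1] posed this task on an interval as an optimal control problem whose cost is the time-averaged uncertainty. Their agents have individual sensing ranges, and their Remark 1 also admits individual speeds. They consider a constraint that forbids agents to cross, as on a rail or in a narrow corridor. They omit it from their main analysis and argue that, when imposed, it is never active on an optimal trajectory.

Because the problem is not convex, a constraint can be inactive at the constrained optimum and still exclude all good solutions. In this paper, we determine what it takes to make the no-crossing constraint harmless. Faster motion and a higher sensing rate do not suffice, even for two agents. Additional agents do, and we find how many are needed.

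The order of agents on a line has been examined in several settings. Identical agents can exchange roles when they meet, so they never need to cross [5, Prop. III.1]. For uniform fence patrolling with unequal speeds, the best non-crossing schedule partitions the fence [6]. Crossing can do better [7], and the largest gain in fence length tends to a factor of two [8]. Patrolling with unequal visibility is treated in [9]. For one-time barrier coverage, preserving the initial order can multiply the total movement by the ratio of the ranges [10]. The model of [1] has also been extended to finite sets of data sources [3] and to moving targets [4]. We know of no earlier bound on the number of agents needed to recover the optimal cost of a heterogeneous team in that model.

Our contribution is summarized in the following table of worst-case bounds.

| Team | Resource | Sufficient | Necessary |
|---|---|---|---|
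| Common speed, $d$ ranges | copies of the team | $d$ | $(1-o(1))d$ |
| Common speed, $N$ agents | copies of the team | $\lfloor\log_2N\rfloor+1$ | $(1-o(1))\ln N$ |
| Arbitrary speeds, $N$ agents | agents, each a copy of a team member | $2^N-1$ | $2^N-1$ |

The upper bounds use an order that depends only on the team, and they incur no loss in cost. The lower bounds let the order depend on the whole instance, and they exclude every finite loss factor. Thus, in the worst case, accepting an approximation saves essentially nothing in the first row and nothing at all in the third. The hard instance depends on the factor to be excluded, and its scales are widely separated.

Section 2 states the model. Section 3 proves the upper bounds and then the lower bounds, beginning with the simpler case of unequal speeds. Section 4 works out small examples, and Section 5 lists open questions.

## 2. Problem Formulation

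We use the model of [1]. A *team* consists of $N$ agents in $[0,L]$. Agent $n$ has position $s_n(t)$, sensing range $r_n>0$ and maximal speed $v_n>0$:
$$\dot s_n(t)=v_nu_n(t),\qquad |u_n(t)|\le1 .$$
The basic model of [1] has the *common speed* $v_n=1$. A sampling point $\alpha_i$, $i=1,\dots,M$, is detected with probability
$$P_i(\mathbf s)=1-\prod_n\big[1-p_n(\alpha_i,s_n)\big],\qquad p_n(x,s)=\max\Big\{0,\,1-\frac{|x-s|}{r_n}\Big\}.$$
Its uncertainty $R_i$ has derivative $A_i-BP_i(\mathbf s(t))$, except that it stays at $0$ when it would otherwise become negative. Here $B>A_i>0$. Equivalently,
$$R_i(t)=\max\Big\{R_i(0)+\int_0^t(A_i-BP_i),\ \max_{0\le t'\le t}\int_{t'}^t(A_i-BP_i)\Big\}.\tag{1}$$
The cost is
$$J(T)=\frac1T\int_0^T\sum_{i=1}^MR_i(t)\,dt .$$
We write $J^*(T)$ for its infimum over the initial positions and controls of the team, with crossing allowed.

A *copy* of an agent has the same range and speed. An *ordered fleet* is a sequence of copies of team members whose positions satisfy the no-crossing constraint of [1]:
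$$s_a(t)\le s_{a+1}(t)\qquad\text{for all }a\text{ and }t .\tag{2}$$
The fleet *uses at most $c$ copies of the team* if it contains at most $c$ copies of each member. Its composition, order, initial positions and controls may all be chosen with full knowledge of the instance and of $T$.

In the lower bounds we give the fleet a further advantage. For $\Gamma\ge1$, a fleet is *$\Gamma$-enhanced* if all its maximal speeds, and its sensing rate $B$, are multiplied by $\Gamma$. By (1), a lower bound for enhanced fleets also holds for ordinary ones.

## 3. Size of an Ordered Fleet

### 3.1 Tracking a team that crosses

We say that a fleet *tracks* a trajectory of the team if, at every time, the team members can be matched to distinct fleet agents at the same positions and with at least the same ranges. Every $P_i$ is then at least as large for the fleet as for the team. By (1), every $R_i(t)$ is at most as large, and so is $J(T)$.

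Consider first a common speed. We replace the relabeling argument for identical agents [5] by a weighted version, in which each fleet agent follows a fixed quantile of the team.

**Proposition 1.** *For a common-speed team of $N$ agents with $d$ distinct ranges, there is an ordered fleet that uses at most $\min\{d,\lfloor\log_2N\rfloor+1\}$ copies of the team and can track every trajectory of the team.*

**Proof.** Say that an agent has type $k$ if its range is the $k$th largest of the $d$ values. Let $n_k$ agents have type $k$, and put $N_k=n_1+\dots+n_k$. Take positive integers $q_k\le N_k$ such that $q_k$ divides $q_{k+1}$. Give each agent of type $k$ the weight $1/q_k$, and let $C=\sum_kn_k/q_k$ be the total weight.

The fleet has one place for each multiple $y$ of $1/q_d$ in $(0,C]$, in increasing order. The level of $y$ is the least $k$ for which $q_ky$ is an integer. At most $Cq_k\le\lceil C\rceil N_k$ places have level at most $k$. We can therefore fill the places in order of increasing level from $\lceil C\rceil$ copies of the team, so that a place of level $k$ receives an agent of type at most $k$.

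The agent in place $y$ takes the position
$$\sigma_y(\mathbf s)=\min\{x:\text{the team members in }[0,x]\text{ have total weight at least }y\}.\tag{3}$$
This is nondecreasing in $y$, so (2) holds. If every $s_n$ changes by at most $\Delta$, so does $\sigma_y$. Hence the speed limit holds.

At a given time, sort the team by position and cut $(0,C]$ into consecutive half-open intervals whose lengths are the weights. If $y$ lies in the interval of agent $n$, then $\sigma_y=s_n$. If $n$ has type $k$, its interval contains a multiple of $1/q_k$, and that place holds an agent of type at most $k$. Thus the fleet tracks the team.

It remains to choose the $q_k$. One choice is $q_1=N_1$ and $q_k=q_{k-1}\lfloor N_k/q_{k-1}\rfloor$. Then $q_k>N_k-q_{k-1}\ge n_k$ for $k\ge2$, so $C\le d$. Another is $q_k=2^{\lfloor\log_2N_k\rfloor}$, which gives
$$C\le\sum_{j=1}^N2^{-\lfloor\log_2j\rfloor}\le\lfloor\log_2N\rfloor+1.\qquad\blacksquare$$

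With unequal speeds, rule (3) could ask a slow agent to follow a fast one. We then place copies of the faster agents on both sides of each slower one.

**Proposition 2.** *For a team of $N$ agents with arbitrary ranges and speeds, there is an ordered fleet of $2^N-1$ agents that can track every trajectory of the team.*

**Proof.** Number the agents so that $v_1\le\dots\le v_N$. Take a complete binary tree with levels $1,\dots,N$, and put a copy of agent $k$ at every node of level $k$. Order the nodes so that each lies between its left and right subtrees.

The root receives the interval $[0,L]$. A node of level $k$ that receives $[a(t),b(t)]$ takes the position
$$z(t)=\operatorname{median}\{a(t),s_k(t),b(t)\}.$$
It passes $[a(t),z(t)]$ to its left child and $[z(t),b(t)]$ to its right child, which ensures (2). By induction, $a$, $b$ and $z$ are $v_k$-Lipschitz. The intervals received at level $k$ cover $[0,L]$, so some copy of agent $k$ is always at $s_k(t)$. $\blacksquare$

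### 3.2 From cost to deadlines

Both lower bounds rest on instances in which a low cost forces certain locations to be visited on time by agents of sufficient range.

A *schedule* begins with a team whose agents have speeds and types $1,\dots,d$, the ranges being left open. It specifies a number $\beta\in(0,1]$ and a finite set of *sites* on the line. Each site $x$ has a type $k(x)$, a *deadline* $\tau_x\in(0,1]$ and a *period* $\lambda_x>0$. Finally, it specifies trajectories of the team, with crossing allowed. In every time interval of length $\lambda_x$, these must keep an agent of type $k(x)$ at $x$ for a total time of at least $\beta\lambda_x$.

Given $\delta>0$, an agent *attends* $x$ when its type is at most $k(x)$ and it is within distance $2\delta$ of $x$. A fleet *meets all deadlines* in a time window if each site $x$ is attended at some instant of every closed subinterval of length $\tau_x$.

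**Proposition 3.** *Let $\Gamma\ge1$, $\delta>0$ and $N'\ge1$, and suppose that a schedule satisfies*
$$\sum_x\frac{\lambda_x}{\tau_x^2}<\frac1{16\Gamma}.\tag{4}$$
*Then there is an instance for its team, with $A_i=1$, $R_i(0)=0$ and ranges $\rho_1>\dots>\rho_d$ for the $d$ types, that has the following property. If $T\ge1$ and a $\Gamma$-enhanced fleet of at most $N'$ agents achieves $J(T)\le\Gamma J^*(T)$, then it meets all deadlines in some window of length $1$.*

**Proof.** Set
$$B=\frac2\beta,\qquad G=2\Gamma BN',\qquad G_x=\Big\lceil\frac G{\tau_x^2}\Big\rceil,\qquad \rho_1=\delta,\qquad\rho_{k+1}=\frac{\rho_k}{4\max_xG_x}.$$
For each site $x$ of type $k$, place a cluster of $G_x$ sampling points, spaced $\rho_k/G_x$ apart and all within $\rho_k/2$ of $x$. Translate the line and choose $L$ so that $[0,L]$ contains the whole construction.

While an agent of type $k(x)$ is at $x$, every point of the cluster has $P_i\ge1/2$. Under the schedule, the integral of $1-BP_i$ over any interval of length $\lambda_x$ is therefore at most $0$. By (1), $R_i(t)\le\lambda_x$ for all $t$. Hence
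$$J^*(T)\le\sum_xG_x\lambda_x\le2G\sum_x\frac{\lambda_x}{\tau_x^2}<\frac G{8\Gamma}.\tag{5}$$

Now consider the fleet at an instant when $x$ is unattended. Agents of type at most $k(x)$ sense no point of its cluster. Every other agent senses at most one, because its range is less than half the spacing. The total uncertainty of the cluster thus grows at a rate of at least $G_x-\Gamma BN'\ge G_x/2$.

An unattended interval of length $\tau_x$ consequently contributes at least $G_x\tau_x^2/4\ge G/4$ to $\int\sum_iR_i$. If each of the windows $[j-1,j]$, $j=1,\dots,\lfloor T\rfloor$, contained such an interval, we would have
$$J(T)\ge\frac{\lfloor T\rfloor}{T}\cdot\frac G4\ge\frac G8>\Gamma J^*(T).\qquad\blacksquare$$

**Remark 1.** The losses obtained below are not caused by instability. In our constructions, $\beta$ and the number of sites do not depend on $\Gamma$. Once $\Gamma$ exceeds their product, a single enhanced agent of type $1$ keeps every $R_i$ bounded by touring the sites with long, equal waiting times.

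### 3.3 Lower bound for unequal speeds

A slow agent that attends a site acts as a wall on the time scale of all faster agents. Applying this observation recursively shows that Proposition 2 is optimal.

**Proposition 4.** *For every $N\ge1$ and $\Gamma\ge1$, there is an instance with $N$ agents, of distinct ranges and speeds, on which every $\Gamma$-enhanced ordered fleet of fewer than $2^N-1$ agents has $J(T)>\Gamma J^*(T)$ for all $T\ge1$.*

**Proof.** Identify the sites $1,\dots,2^N-1$ with the nodes of the tree in Proposition 2, in their order. A site of level $k$ has type $k$ and deadline $\tau_k$. The team has one agent of each type $k$, with speed $v_k$. We set
$$\varepsilon=\frac{2^{-2N-7}}\Gamma,\qquad\tau_1=1,\qquad v_k=\frac1{\varepsilon\tau_k^2},\qquad\tau_{k+1}=\frac\varepsilon{v_k}.$$
The deadlines decrease with $k$ and the speeds increase.

Agent $k$ tours the sites of type $k$ with period $2^{N+2}/v_k$. Travel takes at most half of the period, and the rest is divided equally among these sites. This is a schedule with $\beta=2^{-N}$. The sum in (4) is at most $2^{2N+2}\varepsilon=1/(32\Gamma)$. Apply Proposition 3 with $\delta=1/10$ and $N'=2^N$.

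Suppose that an enhanced ordered fleet meets all deadlines in a unit window. We claim the following for every site $x$ of level $k$ and every closed interval $I$ of length $\tau_k$ in this window: at least $2^{N-k+1}-1$ different agents attend sites of the subtree of $x$ during $I$.

For $k=N$ this is the deadline of $x$. Let $k<N$. Some agent $a$ attends $x$ at a time $t\in I$. Its type is at most $k$, so its speed is at most $\Gamma v_k$. Choose a closed interval $I'\subseteq I$ of length $\tau_{k+1}$ containing $t$. Throughout $I'$, agent $a$ is within $1/5+\Gamma\varepsilon<1/2$ of $x$.

An agent that attends a site of the left subtree during $I'$ is at that instant at or to the left of $x-4/5$. By (2), it precedes $a$ in the fleet. Likewise, an agent that attends the right subtree during $I'$ follows $a$. The induction hypothesis for the two children gives at least $2(2^{N-k}-1)+1$ agents, which proves the claim.

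At the root we obtain $2^N-1$ agents, and Proposition 3 completes the proof. $\blacksquare$

### 3.4 Lower bound for a common speed

With a common speed, any agent can be moved out of the way as fast as any other, and a different argument is needed. We use two kinds of sites. *Posts* must be attended almost continuously, so the order of the fleet must contain prescribed patterns of types. Between groups of posts lie sites that only scarce long-range agents can attend. To let these agents through, the fleet must contain most patterns in many disjoint places. A typical stretch of the fleet must then serve many unrelated patterns, which forces the fleet to be long.

**Patterns that are hard to share.** An *interval* of a word is a set of consecutive positions. A *subsequence* need not be consecutive. The next proposition rests on the familiar principle that many random words have no short common supersequence (see [11]). We use blocks with harmonically distributed lengths to obtain the sharp factor $m$ for an alphabet of $m$ symbols.

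**Proposition 5.** *Fix $\gamma\in(0,1/10]$. For all sufficiently large $m$ and every $1\le Q\le2^m$, there are an integer $U$ with $Q\le U\le Qm^4$ and words $\pi_1,\dots,\pi_Q$ over $\{1,\dots,m\}$, together using each symbol at most $U$ times, with the following property.*

*Let $\Omega$ be a finite set with $|\Omega|\ge m^3$, and let $V\subseteq\{1,\dots,Q\}$ have $|V|\ge(1-\gamma)Q$. Suppose that a word $z$ over the same alphabet has intervals $W_\omega(u)$, for $\omega\in\Omega$ and $u\in V$, such that*

- *(a) $\pi_u$ is a subsequence of $W_\omega(u)$;*
- *(b) the intervals are pairwise disjoint for each fixed $\omega$, and also for each fixed $u$.*

*Then $|z|\ge(1-5\gamma)m^2U$.*

**Proof.** Fix $D$ so large that $H=\sum_{j=1}^D1/j$ satisfies $\ln(D+1)-1\ge(1-\gamma)H$. Implied constants depend only on $\gamma$.

A random *block* is a uniformly chosen symbol repeated $\ell$ times, where $\ell\in\{1,\dots,D\}$ is independent of the symbol and $\Pr[\ell\ge j]=1/j$. Thus $\mathbb E\ell=H$. Form each $\pi_u$ from $m^4$ blocks, all blocks being independent, and put $U=\lceil(1+\gamma)HQm^3\rceil$.

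The total count of a symbol has mean $HQm^3$ and variance at most $D^2Qm^3$. By Chebyshev's inequality, all $m$ counts are at most $U$ with probability $1-o(1)$.

*Step 1: one block.* Fix an infinite word and a starting position, and embed a random block greedily. Let $X$ be the number of letters consumed, truncated at $mD$. Let $g_k(x)$ count the symbol $k$ among the next $x$ letters, so that $\sum_kg_k(x)=x$. For $0\le x<mD$, convexity gives
$$\Pr[X>x]=\frac1m\sum_k\Pr[\ell>g_k(x)]\ge\frac1m\sum_k\frac1{g_k(x)+1}-\frac1{D+1}\ge\frac m{x+m}-\frac1{D+1}.$$
Summing over $x$, we obtain
$$\mathbb EX\ge m\ln(D+1)-m\ge(1-\gamma)Hm.\tag{6}$$

*Step 2: one short word.* Put $Z=\lfloor(1-\gamma)^2Hm^3\rfloor$. Fix a word of length $Z$ and extend it by repeating $1,2,\dots,m$ forever. When successive blocks are embedded greedily, (6) holds conditionally on the earlier blocks. The Azuma–Hoeffding inequality then shows that $m^2$ independent blocks fit into the first $Z$ letters with probability at most $e^{-\kappa m^2}$, where $\kappa=\kappa(\gamma)>0$.

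Say that a word *hosts* $u$ if some $m^2$ consecutive blocks of $\pi_u$ form a subsequence of it. Put $f=\lceil m^{3/2}\rceil$. Since the $\pi_u$ are independent, the probability that some word of length $Z$ hosts $f$ different indices is at most
$$m^Z\big(Qm^4e^{-\kappa m^2}\big)^f\le\exp\big(O(m^3\ln m)-\kappa m^{7/2}\big)=o(1).$$
Fix patterns for which the symbol counts are at most $U$ and no word of length at most $Z$ hosts $f$ indices.

*Step 3: counting blocks.* Cut $z$ into $S$ consecutive segments of length $Z$, the last possibly shorter. For each $(\omega,u)$, fix an embedding of $\pi_u$ in $W_\omega(u)$. Charge each block to the triple consisting of $\omega$, $u$ and the segment that contains its first letter. No triple receives more than $Z$ blocks.

Call a triple *full* if it receives more than $m^2$ blocks. Its segment then hosts $u$. For fixed $u$, the intervals $W_\omega(u)$ are disjoint and have length at least $m^4>Z$, so at most two of them meet a given segment. There are therefore at most $2fS$ full triples.

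For fixed $\omega$, the intervals are disjoint, so at most $S+Q$ triples receive any block. Consequently,
$$|\Omega|(1-\gamma)Qm^4\le|\Omega|(S+Q)m^2+2fSZ.$$
Since $fZ=O(m^{9/2})$ and $|\Omega|m^2\ge m^5$, it follows that $S\ge(1-\gamma-o(1))Qm^2$. For large $m$ we conclude that
$$|z|\ge(S-1)Z\ge\Big(\frac{(1-\gamma)^3}{1+\gamma}-o(1)\Big)m^2U\ge(1-5\gamma)m^2U.\qquad\blacksquare$$

**The team.** Fix $\gamma$, a large $m$, and positive integers $b_1,\dots,b_m$ to be chosen later. Put
$$h=\lceil3\log_2m\rceil,\qquad K=m^5,\qquad Q=K^h.$$
Then $\ln Q=O(\ln^2m)$, so Proposition 5 applies. Take the complete ordered $K$-ary tree with depths $0,\dots,h$, and attach the patterns $\pi_u$ to its $Q$ leaves. The team consists of:

- one *courier* of type $j+1$ for each node of depth $j<h$;
- $Ub_k$ agents of type $h+k$, for $k=1,\dots,m$;
- any number of idle agents of types above $h+m$, used only to adjust $N$ or $d$.

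For $j<h$, at most $2K^j$ agents have type at most $j+1$. There are at most $Q\le U$ couriers, so at most $U(1+b_1+\dots+b_k)$ agents have type at most $h+k$.

**The schedule.** For a small $\varepsilon>0$, define
$$\tau_0=1,\qquad\ell_j=\varepsilon\tau_j^2,\qquad\tau_{j+1}=\varepsilon\ell_j\qquad(0\le j<h).$$
A node $v$ of depth $j<h$ occupies an interval of length $\ell_j$, divided into $4K$ equal cells. Its $i$th child lies inside cell $4i-3$. Its $i$th site lies at the center of cell $4i-1$ and has type $j+1$ and deadline $\tau_j$. The courier of $v$ tours these $K$ sites with period $4\ell_j$, waiting at least $2\ell_j/K$ at each.

In the cell of a leaf $u$, read $\pi_u$ from left to right and replace each symbol $k$ by $b_k$ posts of type $h+k$. There are at most $N$ posts, so we can space them at least $\ell_{h-1}/(4KN)$ apart. Every post has deadline $\tau_h$. Each is permanently occupied by its own agent, so we may assign it the period $\varepsilon\tau_h^2$. The remaining agents are idle.

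This is a schedule with $\beta=1/(2K)$, and $\lambda_x/\tau_x^2\le4\varepsilon$ at every site. Given $\Gamma$, choose $\varepsilon$ so small that (4) holds and
$$2(\Gamma+2)\varepsilon<\frac1{4KN}.\tag{7}$$
In particular, each child fits into its cell. Our instance is the one given by Proposition 3 with $\delta=\tau_h$ and $N'=N^2$.

**What the deadlines say about the order.** Regard the fleet as a sequence, and write $W<W'$ if the interval $W$ of this sequence ends before $W'$ starts. We define *adequate* intervals recursively.

An interval is adequate for a leaf if the posts of that leaf can be matched, in order, to distinct agents of the interval, each with type at most that of its post.

Let $v$ have depth $j<h$ and children $u_1,\dots,u_K$. An interval is adequate for $v$ if, for every $i\in\{1,\dots,K\}$, it contains

- intervals $W_1<\dots<W_K$ adequate for $u_1,\dots,u_K$, and
- an agent of type at most $j+1$ that lies after $W_i$ and, if $i<K$, before $W_{i+1}$.

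The intervals $W_1,\dots,W_K$ may depend on $i$. Enlarging an interval preserves adequacy.

**Proposition 6.** *If a $\Gamma$-enhanced ordered fleet meets all deadlines of this schedule in a unit window, then the whole fleet is adequate for the root.*

**Proof.** Let $v$ have depth $j$, and let $I$ be a closed interval of length $\tau_j$ in the window. Let $W(v,I)$ be the smallest interval of the fleet containing all agents that attend a site of the subtree of $v$ during $I$. We prove, from the leaves upward, that $W(v,I)$ is adequate for $v$.

We use one estimate. Suppose that an agent attends a site during a time interval of length $\tau_{j+1}=\varepsilon\ell_j$. Throughout that interval, its distance from the site is at most
$$2\delta+\Gamma\varepsilon\ell_j\le(\Gamma+2)\varepsilon\ell_j<\frac{\ell_j}{8KN},\tag{8}$$
where the last step uses (7).

If $v$ is a leaf, each of its posts is attended during $I$. Choose an attending agent for each post. By (8) with $j=h-1$, at any instant of $I$ these agents are strictly ordered as their posts are. By (2), they occur in the fleet in that order.

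Now let $j<h$ and fix $i$. Some agent $a$ attends the $i$th site of $v$ at a time $t\in I$. Choose a closed interval $I'\subseteq I$ of length $\tau_{j+1}$ containing $t$. By induction, $W(u_l,I')$ is adequate for $u_l$ for every $l$.

The children and sites of $v$ are at mutual distances of at least $\ell_j/(4K)$. By (8), at time $t$ the groups of agents that define the intervals $W(u_l,I')$ are strictly ordered by $l$. Agent $a$ is strictly to the right of group $i$ and, if $i<K$, strictly to the left of group $i+1$. By (2), the same relations hold in the fleet. All these agents belong to $W(v,I)$, which is therefore adequate. $\blacksquare$

**Doubling.** We next show that each level of couriers doubles the number of disjoint occurrences of most patterns.

**Proposition 7.** *Suppose that a fleet using at most $c\le m$ copies of the team is adequate for the root. Then there are a set $V$ of at least $(1-4/m)Q$ leaves and intervals $W_\omega(u)$, for $\omega\in\{-,+\}^h$ and $u\in V$, such that $W_\omega(u)$ is adequate for $u$ and condition (b) of Proposition 5 holds.*

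**Proof.** Let $W$ be adequate for a node of depth $j<h$ with children $u_1,\dots,u_K$. Starting at the left end of $W$, cut off successive shortest intervals $W_1^-<\dots<W_K^-$ adequate for the children. Starting at the right end, cut off $W_K^+>\dots>W_1^+$ in the same way.

For any system $W_1<\dots<W_K$ of adequate intervals in $W$, induction on $i$ gives $\max W_i^-\le\max W_i$. Symmetrically, $\min W_i^+\ge\min W_i$. In particular, both greedy systems exist. Adequacy of $W$ now supplies, for each $i$, an agent $a_i\in W$ of type at most $j+1$ with
$$\max W_i^-<a_i,\qquad\text{and}\qquad a_i<\min W_{i+1}^+\quad\text{if }i<K.$$

Call $u_i$ *stuck* if $W_i^-$ and $W_i^+$ intersect. If $i<i'$ and $u_{i'}$ is stuck, then
$$a_i<\min W_{i+1}^+\le\min W_{i'}^+\le\max W_{i'}^-<a_{i'}.$$
Thus the stuck children have distinct agents $a_i$. Their number is at most the number of agents of type at most $j+1$ in $W$.

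Assign the whole fleet to the root and the empty string. Given $W_\omega(v)$, where $v$ has depth $j$ and $\omega\in\{-,+\}^j$, apply the construction above to it and put $W_{\omega\pm}(u_i)=W_i^\pm$. For fixed $\omega$, the intervals $W_\omega(v)$ are pairwise disjoint, by induction on $j$.

The fleet has at most $2cK^j$ agents of type at most $j+1$. For each $\omega$ of length $j$, the stuck nodes therefore make up at most a fraction $2c/K$ of the nodes of depth $j+1$. There are fewer than $2^h\le2m^3$ strings of length less than $h$.

Discard each leaf that is stuck, or has a stuck ancestor, for some string. The discarded fraction is at most $4cm^3/K\le4/m$. For a remaining leaf, the intervals belonging to two different strings become disjoint at the first position where the strings differ, and they stay disjoint afterwards. $\blacksquare$

**Counting copies.** We can now prove the lower bound for the basic model of [1].

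**Proposition 8.** *Let $0<\eta<1$.*

*(i) For every sufficiently large $d$ there is an $N$ with the following property. For every $\Gamma\ge1$, there is a common-speed instance with $N$ agents and $d$ distinct ranges on which every $\Gamma$-enhanced ordered fleet using at most $(1-\eta)d$ copies of the team has*
$$J(T)>\Gamma J^*(T)\qquad\text{for all }T\ge1.$$

*(ii) For every sufficiently large $N$ and every $\Gamma\ge1$, there is a common-speed instance with $N$ agents on which the same inequality holds for every $\Gamma$-enhanced ordered fleet using at most $(1-\eta)\ln N$ copies of the team.*

*How large $d$ or $N$ must be depends only on $\eta$.*

**Proof.** Use the instance above with $\gamma=\eta/10$. The fleets in both statements have at most $N^2$ agents. Suppose that one of them uses at most $c$ copies and achieves $J(T)\le\Gamma J^*(T)$. We first show that
$$c\sum_{k=1}^m\frac{1+b_1+\dots+b_k}{b_k}\ge(1-5\gamma)m^2.\tag{9}$$
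Each summand is at least $1$, so we may assume $c\le m$. Propositions 3, 6 and 7 give adequate intervals $W_\omega(u)$ for $2^h\ge m^3$ strings and at least $(1-\gamma)Q$ leaves.

For each $k$, list the fleet agents of type at most $h+k$ in order, and put the mark $k$ on every $b_k$th one. An agent may receive several marks. Reading all marks in the order of the fleet produces a word $z$ with
$$|z|\le cU\sum_{k=1}^m\frac{1+b_1+\dots+b_k}{b_k}.\tag{10}$$

Consider an interval adequate for a leaf $u$. Each symbol $k$ of $\pi_u$ corresponds to $b_k$ posts, matched to $b_k$ agents of type at most $h+k$. The interval spanned by these agents contains a mark $k$. The spans of successive symbols are disjoint and ordered, so $\pi_u$ is a subsequence of the marks in the adequate interval.

Disjoint intervals of the fleet give disjoint intervals of $z$. Proposition 5 therefore yields $|z|\ge(1-5\gamma)m^2U$. Together with (10), this proves (9).

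*Case (i).* Let $m$ be the largest integer with $m+\lceil3\log_2m\rceil\le d$, so that $m=(1-o(1))d$. Take $b_k=m^k$, and add idle agents to reach exactly $d$ types. The sum in (9) is $(1+o(1))m$. Hence $c\ge(1-5\gamma-o(1))d$, which exceeds $(1-\eta)d$ for large $d$.

*Case (ii).* Take
$$m=\Big\lfloor\frac{1-\gamma}\gamma\ln N\Big\rfloor,\qquad b_k=\big\lceil(1+\gamma)^k\big\rceil.$$
The construction needs at most $U(1+\sum_kb_k)\le\exp(\gamma m+O(\ln^2m))\le N$ agents, and we add idle ones to reach $N$. As $k\to\infty$, the summands in (9) tend to $(1+\gamma)/\gamma$. Hence
$$c\ge\Big(\frac{1-5\gamma}{1+\gamma}-o(1)\Big)\gamma m\ge(1-7\gamma-o(1))\ln N,$$
which exceeds $(1-\eta)\ln N$ for large $N$.

None of these estimates involves $\Gamma$, which affects only the geometry and the sampling points. $\blacksquare$

## 4. Numerical Examples

The following examples are worked out directly from Section 3.

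**Two agents with a common speed.** Given $\Gamma\ge1$, put $\varepsilon=1/(300\Gamma)$ and $\delta=\varepsilon^2$. Place a post of type $2$, with deadline $\varepsilon^2$ and period $\varepsilon^5$. At distance $\varepsilon$ on each side, place a site of type $1$ with deadline $1$ and period $8\varepsilon$. The short-range agent stays at the post while the long-range agent shuttles past it. This is a schedule with $\beta=1/4$, and the sum in (4) is $17\varepsilon<1/(16\Gamma)$.

Now order the two agents, say with the long-range agent on the left. When it attends the right-hand site, both agents are at least $\varepsilon-2\delta$ from the post. Since $(\Gamma+4)\varepsilon<1$, the post misses its deadline even if the agents are enhanced. The other order is symmetric. By Proposition 3, imposing (2) on just two agents can multiply the optimal cost by an arbitrarily large factor, whichever order is used.

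**Seven agents with three ranges.** Let $(n_1,n_2,n_3)=(1,2,4)$. The first choice in Proposition 1 gives $(q_1,q_2,q_3)=(1,3,6)$ and $C=7/3$. The ordered fleet of types
$$3,2,3,2,3,1,3,2,3,2,3,1,3,2$$
fits within three copies of the team and tracks all its trajectories by rule (3).

**Three agents with three speeds.** Number the agents from slowest to fastest. Proposition 2 gives the fleet $3,2,3,1,3,2,3$. By Proposition 4, six ordered agents cannot guarantee any finite cost ratio over all such instances.

## 5. Conclusion

For heterogeneous agents, the no-crossing constraint of [1] can raise the optimal cost by an unbounded factor, and no constant increase in speed or sensing rate compensates for it. A larger fleet does. With a common speed and $d$ ranges, the worst case requires $(1-o(1))d$ copies of the team, and $d$ always suffice. With unequal speeds, the worst case requires exactly $2^N-1$ agents.

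Two questions remain open. In terms of $N$ alone, our common-speed bounds differ by the factor $1/\ln2\approx1.44$, and we have not determined the leading constant. Also, our instances use very large ratios of ranges or speeds, and the loss is not known when these ratios are bounded in advance.
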